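# A Short Proof of the Regret Bound for RL with Partially-Observed Reward States

Claude

*Autonomous unpublished manuscript*

## Abstract

Human feedback can depend on an entire interaction even when the environment is Markovian. Kausik, Mutti, Pacchiano and Tewari model this using partially observed reward-states. Their main theorem bounds the regret of the optimistic algorithm POR-UCRL by $\widetilde{\mathcal O}\big((pS\sqrt{HA}+\sum_h\sqrt{d_{E,h}d_{C,h}})\sqrt T\big)$. We give a short, self-contained proof of this theorem. We count how often the optimistic model errs by more than a given threshold, and then integrate over the threshold. The proof uses no Bellman equation and no imported bound on confidence widths. The only results it takes as known are the inequalities of Markov and Hoeffding. The resulting bound has explicit constants and no lower-order terms.

## 1 Introduction

In reinforcement learning from human feedback (RLHF), a person's assessment of one step may depend on everything that preceded it. Kausik et al. (2025) capture this by letting rewards depend on a hidden internal state, while the observed states remain Markovian. Their main result, Theorem 1 of that paper, shows that the two sources of uncertainty contribute separately to regret. Transitions cost a polynomial in the horizon and the numbers of states and actions. Rewards cost an amount governed by eluder and covering dimensions.

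The published proof is in their Appendices C.1 and D. It introduces value functions indexed by histories, unrolls their Bellman equations, and controls five martingales. It also imports four lemmas, two for the validity of the confidence sets and two for the sums of their widths. This raises the following question:

> *How much of this machinery does the regret bound need?*

**Contributions:**

- **A complete short proof:** Section 3 states the theorem with explicit constants. Appendix A proves it in full, including the validity of the confidence sets.
- **One greedy rule for rewards:** We place each badly predicted history on the least loaded of several piles. Every pile is then an eluder sequence, and this is the whole combinatorial argument (Lemma 2).
- **No recursion for transitions:** A history-dependent policy cancels from the likelihood ratio of two trajectory laws. One inequality therefore replaces the Bellman recursion and its three martingales (Lemma 3).
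- **A shared final step:** One exponential moment bound and one integral handle both kinds of error (Appendix A.4).

### 1.1 Related Work

**Non-Markovian rewards.** The model, algorithm and theorem are due to Kausik et al. (2025), and we know of no other proof of the theorem. The algorithm builds on Jaksch et al. (2010). Chatterji et al. (2021) earlier treated logistic feedback given once per episode.

**Eluder arguments.** The count in Lemma 2 is that of Russo and Van Roy (2013, Proposition 3), who also introduced the idea of splitting the data into independent subsequences. Their proof has two parts: a point of large width depends on few disjoint subsequences, and some point depends on many. The least-loaded rule merges these into one step. Related bucket arguments appear in Zhong et al. (2022) and He et al. (2024). Kausik et al. invoke the batched extension of Chan et al. (2021). Integrating eluder counts over thresholds follows Liu et al. (2022).

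**Simulation and concentration.** Lemma 3 is a form of the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) study that lemma through the overlap of distributions, and Kausik et al. use total variation between trajectory laws in their extension to non-tabular transitions. Lemma 1 reproves bounds of Russo and Van Roy (2013) and Weissman et al. (2003), using the offset process of Liang et al. (2015) for the former. Inequality (5) is standard; see, for example, Foster et al. (2021, Appendix A). Our contribution is the shorter route through these ideas.

## 2 Defining the Learning Problem

### 2.1 PORMDPs with Cardinal Feedback

There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state. A trajectory is $\tau=(x_1,\dots,x_H)$, where $x_h=(s_h,a_h)$. We write $\tau[h]$ for its first $h$ pairs and $\Gamma_h$ for the set of such prefixes. Fix any class $\Pi$ of history-dependent policies. A policy $\pi$ and a kernel $P$ generate a trajectory law $P^\pi$ through
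$$a_h\sim\pi(\cdot\mid\tau[h-1],s_h),\qquad s_{h+1}\sim P(\cdot\mid x_h).$$

Rewards accrue at a set $\mathcal H_p\subseteq[H]$ of $p$ steps and depend on a hidden internal state. Under Assumption 1 of Kausik et al., that state is a deterministic function of the history. The reward at step $h$ is therefore a function $f_h(\tau[h])$, and their assumption takes the following form.

**Assumption 1.** The true kernel $P_\star$ belongs to a known class $\mathcal P$, which may contain all kernels. For each $h\in\mathcal H_p$:

- The true reward $f_h^\star$ belongs to a known class $\mathcal F_h$ of functions $\Gamma_h\to[-B,B]$.
- Under a reward $f_h\in\mathcal F_h$, the learner sees feedback $o_h\in\{0,1\}$. Given the earlier episodes and $\tau[h]$, it has mean $\sigma_h(f_h(\tau[h]))\in[0,1]$. Its deviation $\xi$ from this mean satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\eta_h^2/2}$ conditionally, for all real $\lambda$.
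- For $y,y'\in[-B,B]$, the link satisfies $\kappa_{2,h}^{-1}|y-y'|\le|\sigma_h(y)-\sigma_h(y')|\le\kappa_{1,h}|y-y'|$.

The value of a policy is $V(P,f,\pi)=\mathbb E_{\tau\sim P^\pi}\sum_{h\in\mathcal H_p}f_h(\tau[h])$. A learner that plays $\pi_1,\dots,\pi_T$ incurs
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V(P_\star,f^\star,\pi)-V(P_\star,f^\star,\pi_t)\Big).$$

### 2.2 Complexity of the Reward Classes

**Definition 1** (Russo and Van Roy, 2013). A sequence $z_1,\dots,z_m\in\Gamma_h$ is a *$\gamma$-eluder sequence* if for each $j$ there is a difference $g$ of two members of $\mathcal F_h$ with
$$\sum_{i<j}g(z_i)^2\le\gamma^2<g(z_j)^2.$$
The eluder dimension $\dim_E(\mathcal F_h,\varepsilon)$ is the greatest length of such a sequence over all $\gamma\ge\varepsilon$.

Set $d_{E,h}=\dim_E(\mathcal F_h,B/T)$ and $d_{C,h}=\log\mathcal N(\mathcal F_h,1/T,\|\cdot\|_\infty)$, where $\mathcal N$ is the covering number. As in the original theorem, $\widetilde{\mathcal O}$ hides logarithms and the positive constants $B,\eta_h,\kappa_{1,h},\kappa_{2,h}$.

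## 3 The Regret of POR-UCRL

Let $\tau_i$ and $o_h^i$ be the trajectory and feedback of episode $i$, and put $\|g\|_{h,n}^2=\sum_{i\le n}g(\tau_i[h])^2$. In episode $t$, POR-UCRL does the following.

- **Rewards:** It picks $\hat f_h^t\in\mathcal F_h$ to minimize $\sum_{i<t}(\sigma_h(f(\tau_i[h]))-o_h^i)^2$, and forms
$$\mathcal C_h^t=\{f\in\mathcal F_h:\ \|\sigma_h\circ f-\sigma_h\circ\hat f_h^t\|_{h,t-1}^2\le\beta_{h,t-1}\}.$$
- **Transitions:** Let $N_t(x)$ count the transitions observed out of $x$ in earlier episodes, and let $\hat P_t(\cdot\mid x)$ be their empirical law. It forms
$$\mathcal C_{\mathcal P}^t=\{P\in\mathcal P:\ \|P(\cdot\mid x)-\hat P_t(\cdot\mid x)\|_1\le\zeta(N_t(x))\text{ whenever }N_t(x)\ge1\}.$$
- **Optimism:** It picks $(\tilde P_t,\tilde f^t,\pi_t)$ to maximize $V$ over $\mathcal C_{\mathcal P}^t\times\prod_h\mathcal C_h^t\times\Pi$, and plays $\pi_t$. If this set is empty, it picks any model and policy.

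As in the original, the optimizers are assumed to exist. Fix $\delta\in(0,1)$ and set $\beta_{h,0}=0$. We allow any deterministic radii that satisfy, for $n\ge1$,
$$\zeta(n)^2\ge\frac2n\log\frac{2^S\,n(n+1)SA}{\delta},\qquad
\beta_{h,n}\ge8\eta_h^2\Big(d_{C,h}+\log\frac{2n^2H}{\delta}\Big)+\frac{6\kappa_{1,h}\,n}{T}.\tag{1}$$
Write $L=\max_{1\le n\le HT}n\zeta(n)^2$ and $\beta_h=\max_{n\le T}\beta_{h,n}$.

**Theorem 1** (POR-UCRL Regret). *Under Assumption 1, with probability at least $1-3\delta$,*
$$\mathrm{Regret}(T)\le 11Bp\sqrt{HSALT}+\sum_{h\in\mathcal H_p}\big(8\kappa_{2,h}\sqrt{\beta_h}+4B\big)\sqrt{d_{E,h}T}.\tag{2}$$
*In particular, if the radii meet (1) with equality up to constant or logarithmic factors, then*
$$\mathrm{Regret}(T)=\widetilde{\mathcal O}\Big(\Big(pS\sqrt{HA}+\sum_{h\in\mathcal H_p}\sqrt{d_{E,h}\,d_{C,h}}\Big)\sqrt T\Big).\tag{3}$$

Replacing $\delta$ by $\delta/3$ gives Theorem 1 of Kausik et al.

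**Challenges:** Two points need care in a short proof. First, the total model error in an episode can be of order $pH$. Applying Azuma's inequality to it would cost $pH\sqrt T$, which exceeds (3) when $H$ is large. We use the nonnegativity of the error to avoid this. Second, the data constrain $\sigma_h\circ\mathcal F_h$, while (3) involves the eluder dimension of $\mathcal F_h$. We remove the link before counting, so the dimensions of the two classes never need to be compared.

**Remark 1** (The radii). With equality in (1), $\zeta$ is exactly the transition radius of Kausik et al., and $\beta$ is their reward radius with its constants made explicit. Their formula leaves out $\kappa_{1,h}$, as well as the factor $8$ present in the result of Chan et al. (2021) that it quotes.

Some such factor is necessary for the confidence sets to be valid. Take $H=S=1$, $n$ actions, the identity link, $f^\star\equiv\frac12$, $\eta=\frac12$ and $\mathcal F=\{f^\star\}\cup\{0,1\}^n$. After one play of each action, least squares interpolates the feedback, at squared distance $n/4$ from $f^\star$. Without the factor, the radius is $(n\log2)/4+O(\log(n/\delta))$, which excludes $f^\star$ for large $n$.

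We cover at the scale $1/T$ used in their theorem. Lemma 1 holds equally at the scale $B/T$ used in their appendix, with the last term of (1) multiplied by $B$.

**Remark 2** (Comparison to the earlier proof). The two arguments correspond as follows.

| Step | Kausik et al. | This paper |
|---|---|---|
| Valid confidence sets | Two imported lemmas | Proved in Lemma 1 |
| Reward errors | Imported bound on a sum of widths | Least-loaded piles |
| Change of kernel | Bellman recursion over histories | One likelihood ratio |
| Transition errors | Imported bound on a sum of widths | A count of visits |
| Expected versus observed errors | Five martingales | One exponential moment |
| Additive terms | Dropped in the last step | Absorbed for every $T$ |

## 4 Conclusions and Future Work

The regret bound for POR-UCRL reduces to one fact that holds for both rewards and transitions: the number of errors larger than $\gamma$ grows at most like $1/\gamma^2$. History dependence adds no work, because policies cancel from likelihood ratios and the pile argument ignores the structure of its points. We have not treated the bonus-based, model-free or dueling results of Kausik et al. It would be interesting to see whether they can be shortened in the same way.

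## A Details and Proofs for Theorem 1

We use two standard facts.

- **Markov's inequality:** If $\mathbb Ee^X\le1$, then $\Pr(X>y)\le e^{-y}$.
- **Hoeffding's inequality (1963):** The average of $n$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $y>0$ with probability at most $e^{-2ny^2}$.

Write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The errors of the optimistic model along $\tau_t=(x_1^t,\dots,x_H^t)$ are
$$w_{t,h}=\big|\tilde f_h^t(\tau_t[h])-f_h^\star(\tau_t[h])\big|\in[0,2B]\qquad(h\in\mathcal H_p),$$
$$\Delta_{t,h}=\mathrm{TV}\big(P_\star(\cdot\mid x_h^t),\tilde P_t(\cdot\mid x_h^t)\big)\in[0,1]\qquad(h<H).$$
Let $\mathcal E$ be the event that $P_\star\in\mathcal C_{\mathcal P}^t$ and $f_h^\star\in\mathcal C_h^t$ for all $t\le T$ and $h\in\mathcal H_p$.

### A.1 Showing that the Confidence Sets are Valid

**Lemma 1.** $\Pr(\mathcal E)\ge1-2\delta$.

*Proof. Rewards.* Fix $h$ and $1\le n<T$. Put $z_i=\tau_i[h]$ and $\xi_i=o_h^i-\sigma_h(f_h^\star(z_i))\in[-1,1]$, and define
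$$Z(g)=\sum_{i\le n}\big(4\xi_i\,g(z_i)-g(z_i)^2\big).$$
The least squares error $\hat g=\sigma_h\circ\hat f_h^{n+1}-\sigma_h\circ f_h^\star$ satisfies $\sum_{i\le n}(\hat g(z_i)-\xi_i)^2\le\sum_{i\le n}\xi_i^2$. This rearranges to $\|\hat g\|_{h,n}^2\le Z(\hat g)$.

A smallest cover of $\mathcal F_h$ yields a fixed set $G$ of at most $e^{d_{C,h}}$ functions, one of which is uniformly within $\kappa_{1,h}/T$ of $\hat g$. By clipping, we may assume that they take values in $[-1,1]$, as $\hat g$ does. On this interval $y\mapsto4\xi_iy-y^2$ is $6$-Lipschitz, so
$$\|\hat g\|_{h,n}^2\le\max_{g\in G}Z(g)+6\kappa_{1,h}n/T.$$
For fixed $g$, apply the subgaussian bound to each term in turn with $\lambda=g(z_i)/(2\eta_h^2)$. This gives $\mathbb Ee^{Z(g)/(8\eta_h^2)}\le1$. By Markov's inequality, a union bound over $G$, and (1), we have $f_h^\star\notin\mathcal C_h^{n+1}$ with probability at most $\delta/(2n^2H)$. These probabilities sum over $h$ and $n$ to at most $\delta$.

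*Transitions.* For each $x$, draw an i.i.d. list from $P_\star(\cdot\mid x)$ in advance, and use its $n$th entry at the $n$th transition out of $x$. Suppose the empirical law of the first $n$ entries has $\ell_1$ error above $\zeta(n)$. Then it overestimates the probability of one of the $2^S$ sets of states by more than $\zeta(n)/2$. By Hoeffding's inequality, this has probability at most
$$2^Se^{-n\zeta(n)^2/2}\le\frac{\delta}{n(n+1)SA}.$$
These probabilities sum over $x$ and $n$ to at most $\delta$. ∎

### A.2 Counting Reward Errors

**Lemma 2.** *On $\mathcal E$, for each $h\in\mathcal H_p$ and $\gamma\ge B/T$, at most $d_{E,h}(4\kappa_{2,h}^2\beta_h/\gamma^2+1)$ episodes have $w_{t,h}>\gamma$.*

*Proof.* Let $g_t=\tilde f_h^t-f_h^\star$ and $c=4\kappa_{2,h}^2\beta_h$. Both $\tilde f_h^t$ and $f_h^\star$ lie in $\mathcal C_h^t$. The triangle inequality and the lower bound on the link therefore give $\|g_t\|_{h,t-1}^2\le c$.

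Start with $k=\lfloor c/\gamma^2\rfloor+1$ empty piles. Go through the episodes with $w_{t,h}>\gamma$ in order, and add $\tau_t[h]$ to the pile over which the sum of $g_t^2$ is currently smallest. That sum is at most $c/k\le\gamma^2$, while $g_t(\tau_t[h])^2>\gamma^2$. Each of the $k$ piles is thus a $\gamma$-eluder sequence, and so has at most $d_{E,h}$ entries. ∎

### A.3 Counting Transition Errors

**Lemma 3.** *For all kernels $P,Q$ and every history-dependent policy $\pi$,*
$$\mathrm{TV}(P^\pi,Q^\pi)\le\mathbb E_{P^\pi}\sum_{h<H}\mathrm{TV}\big(P(\cdot\mid x_h),Q(\cdot\mid x_h)\big).$$

*Proof.* On the support of $P^\pi$ the policy cancels, so $Q^\pi(\tau)/P^\pi(\tau)=\prod_{h<H}\rho_h$, where $\rho_h=Q(s_{h+1}\mid x_h)/P(s_{h+1}\mid x_h)$. The identity $\mathrm{TV}(\mu,\nu)=\mathbb E_\mu(1-\nu/\mu)_+$ gives
$$\mathrm{TV}(P^\pi,Q^\pi)\le\mathbb E_{P^\pi}\Big[1-\prod_{h<H}\min(1,\rho_h)\Big]\le\mathbb E_{P^\pi}\sum_{h<H}(1-\rho_h)_+.$$
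By the same identity, the conditional mean of $(1-\rho_h)_+$ given $\tau[h]$ is $\mathrm{TV}(P(\cdot\mid x_h),Q(\cdot\mid x_h))$. ∎

**Lemma 4.** *On $\mathcal E$, for each $\gamma>0$, at most $SA(L/\gamma^2+H)$ pairs $(t,h)$ have $\Delta_{t,h}>\gamma$.*

*Proof.* Both $P_\star$ and $\tilde P_t$ lie in $\mathcal C_{\mathcal P}^t$, so $N_t(x_h^t)\Delta_{t,h}^2\le L$. An error above $\gamma$ at $x$ therefore requires $N_t(x)<L/\gamma^2$. By the end of the last episode in which this holds, at most $L/\gamma^2+H$ transitions out of $x$ have occurred. Sum over $x$. ∎

### A.4 Combining the Bounds

*Proof of Theorem 1.* Put $R=2BpH$ and
$$W_t=\sum_{h\in\mathcal H_p}w_{t,h}+2Bp\sum_{h<H}\Delta_{t,h}\in[0,R].$$
Let $\mathbb E_t$ denote expectation given the earlier episodes and the choice of $(\tilde P_t,\tilde f^t,\pi_t)$.

**From regret to observed errors.** Total rewards lie in $[-Bp,Bp]$. Changing the kernel therefore changes a value by at most $2Bp$ times the total variation between the trajectory laws. On $\mathcal E$, we apply optimism, then replace $\tilde P_t$ by $P_\star$ using Lemma 3, and then replace $\tilde f^t$ by $f^\star$:
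$$\mathrm{Regret}(T)\le\sum_t\big(V(\tilde P_t,\tilde f^t,\pi_t)-V(P_\star,f^\star,\pi_t)\big)\le\sum_t\mathbb E_tW_t.\tag{4}$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, we always have $\mathbb E_te^{-W_t/R}\le e^{-\mathbb E_tW_t/(2R)}$. Hence $\exp\big(\sum_t(\mathbb E_tW_t-2W_t)/(2R)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E_tW_t\le2\sum_tW_t+2R\log(1/\delta).\tag{5}$$
By Lemma 1, $\mathcal E$ and (5) hold together with probability at least $1-3\delta$. We assume both from now on.

**Integrating the counts.** Consider at most $n$ numbers $y_i\in[0,C]$. Suppose that for each $\gamma>\varepsilon$, at most $a/\gamma^2+b$ of them exceed $\gamma$. Since $\int_0^\infty\min(n,a/\gamma^2)\,d\gamma=2\sqrt{an}$,
$$\sum_iy_i=\int_0^C\#\{i:y_i>\gamma\}\,d\gamma\le n\varepsilon+2\sqrt{an}+C\min(b,n).$$
Apply this to Lemma 2 with $(n,C,\varepsilon)=(T,2B,B/T)$, using $\min(d_{E,h},T)\le\sqrt{d_{E,h}T}$. Apply it to Lemma 4 with $(n,C,\varepsilon)=(HT,1,0)$. We obtain
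$$\sum_tw_{t,h}\le B+\big(4\kappa_{2,h}\sqrt{\beta_h}+2B\big)\sqrt{d_{E,h}T},\qquad
\sum_{t,h}\Delta_{t,h}\le2\sqrt{HSALT}+HSA.$$
Substituting into (4) and (5) gives
$$\mathrm{Regret}(T)\le8Bp\sqrt{HSALT}+\sum_{h\in\mathcal H_p}\big(8\kappa_{2,h}\sqrt{\beta_h}+4B\big)\sqrt{d_{E,h}T}+K,$$
where $K=Bp\,(2+4HSA+4H\log(1/\delta))$.

**Absorbing the remainder.** By (1), $L\ge\zeta(1)^2\ge2+2\log(1/\delta)$, so $K\le3BpHSAL$. Regret never exceeds $2BpT$, so we may replace $K$ by
$$\min(K,2BpT)\le\sqrt{2BpTK}\le3Bp\sqrt{HSALT}.$$
This proves (2).

For the radii in the second claim, $L=\widetilde{\mathcal O}(S)$ and $\beta_h=\widetilde{\mathcal O}(1+d_{C,h})$. If $d_{C,h}>0$, then $d_{C,h}\ge\log2$, and so $\beta_h=\widetilde{\mathcal O}(d_{C,h})$. If $d_{C,h}=0$, then $\mathcal F_h$ has diameter at most $2/T$. For such $h$ we use $\sum_tw_{t,h}\le2$ instead, which the first term of (3) absorbs. This proves (3). ∎
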